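\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\title{Resolution Limits of Community Detection \\ via Measure Space Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The DER algorithm of Kozdoba and Mannor clusters a graph by optimizing an entropy cost built from random walks of length $L$. We determine when the global optimum of this cost finds the communities of a $p,q$-stochastic block model with $k$ communities of size $n$, assuming that $k$, $nq$ and $1/q$ are at least $N^{\eps}$, where $N=nk$. For $L=1$ and $p/q\le k^{1-\eps}$ we find the sharp threshold for almost exact recovery. When $p\gg q$ it requires about $0.029N$ edges inside each community, which can be polynomially more than efficient algorithms need. For $L\ge2$, with $p/q$ and $\min(L,1/q)$ at most $k^{1/2-\eps}$, the threshold is polynomially lower, and we locate it up to logarithmic factors. The best threshold over all these walk lengths is exactly $n(p-q)^2/q=(2+o(1))\sqrt{k\log k}$. Below it, every optimal partition is uninformative.
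\end{abstract}

\section{Introduction}

Many community detection methods consist of a cost function on partitions and a heuristic that optimizes it. The heuristic can be improved, for instance by better initialization or more restarts, but this helps only as long as the cost prefers the right partition. The point at which the optimum stops distinguishing the communities is known as the resolution limit of the cost.

We study this limit for DER, the Diffusion Entropy Reducer of Kozdoba and Mannor \cite{KM}. DER represents each vertex by the average of the first $L$ distributions of the random walk started there, and runs a version of $k$-means on these measures. The guarantee in \cite{KM} is for two communities and $L=1$. The benchmark experiments there have up to about 200 communities, use $L=2$ or $L=5$, and choose among restarts by cost. This raises two questions. How far could the guarantee be carried to many communities if the optimization were perfect? And does the walk length matter?

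We answer both for the stochastic block model (SBM) with $k$ communities of size $n$ and $N=nk$ vertices, when $k$, $nq$ and $1/q$ are at least $N^{\eps}$. For $L=1$ and $p/q\le k^{1-\eps}$, almost exact recovery has a sharp threshold. Below it the optimum glues communities together, although it is given the correct $k$, and spends the freed labels on tiny clusters. This can happen when a convex relaxation recovers the partition exactly, with a polynomial factor to spare.

The picture changes at $L=2$. When $p/q$ and $\min(L,1/q)$ are at most $k^{1/2-\eps}$, the tiny clusters are no longer rewarded, and the signal needed per vertex drops from $k$ to $\sqrt k$, up to logarithmic factors. Longer walks help further, but only down to $n(p-q)^2/q=2\sqrt{k\log k}$, where there is an all-or-nothing transition. For $p=O(q)$, maximum likelihood needs only $n(p-q)^2/q\ge C\log N$, so a polynomial gap remains.

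The change between $L=1$ and $L=2$ has a simple source. A fixed set into which a vertex sends $\ell$ edges on average earns a reward from noise alone. For Poisson edge counts and large $\ell$, the reward is proportional to
\begin{equation}\label{eq:bias}
\frac12+\frac{3-2L}{12L^2\ell}+O(\ell^{-2}).
\end{equation}
The correction favours small clusters when $L=1$ and equal clusters when $L\ge2$.

All our results concern global optima. We do not claim that the DER iteration, started at random, reaches them.

Section \ref{lit_sec} reviews earlier work, Section \ref{cost_sec} defines the cost and the model, and Section \ref{ex_sec} gives two examples. Section \ref{analytic_sec} states the theorems and outlines the argument. The proofs are in the appendix.

\section{Literature review}
\label{lit_sec}

Resolution limits were identified by Fortunato and Barth\'elemy \cite{FB} for modularity. Description length and Bayesian evidence have them too \cite{Peixoto,PR}. In those cases the cost also chooses the number of clusters. Duvivier, Cazabet and Robardet \cite{DCR} give examples in which block model entropy prefers a wrong partition even when this number is known, because the communities are heterogeneous. Our communities are identical, and the failure is caused by noise.

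The DER cost is an information bottleneck objective of the kind used in \cite{TS,ZMW}. For $L=1$ it is the classification likelihood of the mixture model of Newman and Leicht \cite{NL} with equal mixing weights. We know of no earlier recovery threshold for this cost with a growing number of communities.

Our benchmarks are the results of Chen and Xu \cite{CX}. Maximum likelihood recovers the partition exactly if $n(p-q)^2\ge Cp\log N$. A polynomial time convex relaxation does so if $n^2(p-q)^2\ge C(np\log N+Nq)$.

The scale $\sqrt{k\log k}$ is familiar from Gaussian mixtures with unknown centres. There, $2\sqrt{k\log k}$ is the leading term of the first moment bound of Banks et al.\ \cite{Banks}, and Even, Giraud and Verzelen \cite{EGV} show that exact $k$-means attains the optimal order. In a mixture this scale is an information limit. In the SBM it is a property of the cost, which treats the rows of the adjacency matrix as samples around unknown centres.

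Several of our tools are known. The noise reward is the bias of the plug-in entropy estimator \cite{Paninski}, and its hump for $L=1$ appears in tabulations of the mean Poisson deviance \cite{Kaastra}. We construct competing partitions by Lindeberg's method \cite{Chatterjee}, a restricted second moment in the spirit of \cite{Banks}, and Frieze's idea of combining a second moment with concentration \cite{Frieze}. Lemma \ref{lem:B}(i) is a variant of the Hellman--Raviv inequality \cite{HR}.

\section{Cost function}
\label{cost_sec}

Let $A$ be the adjacency matrix of a graph on $V$, with degrees $d_i$, and put $d_S=\sum_{i\in S}d_i$. Let $T$ be the transition matrix of the random walk and $\pi_i=d_i/d_V$. As in \cite{KM}, set
\[
w_i=\frac1L\sum_{t=1}^L T^t(i,\cdot),\qquad \mu_S=\frac1{d_S}\sum_{i\in S}d_iw_i .
\]
DER seeks a partition $\cS$ into $k$ clusters, possibly empty, that maximizes
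$\sum_{S\in\cS}\sum_{i\in S}d_i\sum_jw_i(j)\log\mu_S(j)$.
Since $\sum_Sd_S\mu_S=d_V\pi$, it is equivalent to maximize $\sum_SK(S)$, where
\[
K(S)=L^2\,d_S\,\mathrm{KL}(\mu_S\,\|\,\pi),\qquad K(\emptyset)=0 .
\]
We call any maximizer an \emph{optimal partition}. All logarithms are natural.

The graph is drawn from the SBM with communities $P_1,\dots,P_k$ of size $n$. Edges are independent, with probability $p$ inside a community and $q<p$ otherwise. We fix $\eps>0$ and always assume that
\begin{equation}\tag{A}
k\ge N^{\eps},\qquad nq\ge N^{\eps},\qquad q\le N^{-\eps}.
\end{equation}
In addition we assume one of
\begin{align}
&L=1,\qquad p/q\le k^{1-\eps}; \tag{A1}\\
&L\ge2,\qquad p/q\le k^{1/2-\eps},\qquad \min(L,1/q)\le k^{1/2-\eps}. \tag{A2}
\end{align}
If $q\ge k^{-1/2+\eps}$, these allow every $p$ and every $L$.

We compare $\cS$ with the communities by
\[
\acc(\cS)=\frac1N\sum_{S\in\cS}\max_a|S\cap P_a|,\qquad
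H(P|\cS)=\frac1N\sum_{S\in\cS}\sum_a|S\cap P_a|\log\frac{|S|}{|S\cap P_a|}.
\]
If $\acc(\cS)=1-o(1)$, then clusters and communities can be matched so that $o(N)$ vertices are misclassified. We call $\cS$ \emph{uninformative} if
\[
\acc(\cS)=o(1)\quad\text{and}\quad H(P|\cS)\ge(1-o(1))\log\min(n,k).
\]
No partition into equal parts has $H(P|\cS)>\log\min(n,k)$. For $k\le n$, an uninformative partition has normalized mutual information $o(1)$, which is the score used in \cite{KM}.

\section{Examples}
\label{ex_sec}

\subsection{Cliques}
Take $p=1$, $q=N^{-1/6}$ and $N^{0.2}\le n\le N^{0.6}$. Our assumptions then hold for every $L$. Table \ref{tab} lists the clique size above which each method classifies almost all vertices correctly. Going from one step to two changes the cost from worse than the convex relaxation to better. Maximum likelihood succeeds throughout the range.

\begin{table}[h]
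\centering
\caption{Clique size needed when $q=N^{-1/6}$.}
\label{tab}
\begin{tabular}{|l|l|l|}\hline
Method & Clique size & Source\\ \hline
DER cost, $L=1$ & $(0.240\ldots)\,N^{1/2}$, sharp & Theorem \ref{thm:one}\\ \hline
Convex relaxation & $CN^{5/12}$ suffices & \cite{CX}\\ \hline
DER cost, fixed $L\ge2$ & $N^{1/3}$, up to logarithms & Theorem \ref{thm:two}\\ \hline
DER cost, $L\gg N^{1/6}$ & $(\frac{28}{9}\log N)^{1/3}N^{2/9}$, sharp & Theorem \ref{thm:best}\\ \hline
\end{tabular}
\end{table}

\subsection{A very strong signal}
Fix a small $\eta>0$, and take $N^{\eps}\le k\le n$, $nq=k^{\eta}$ and $p/q=k^{1-2\eta}$. The ratio $n^2(p-q)^2/(Nq)$ is then about $k^{1-3\eta}$, while the convex relaxation needs only a large constant. Nevertheless, by Theorem \ref{thm:one}(b), every optimal partition for $L=1$ has accuracy $o(1)$.

\section{Analytic bounds}
\label{analytic_sec}

Each theorem holds with probability tending to one, simultaneously for all optimal partitions $\cS$. The constant $\delta>0$ is arbitrary and fixed. Put
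\[
\lambda=nq,\qquad u=\frac{p-q}{q},\qquad s=\frac{\lambda u^2}{k},\qquad \phi(x)=(1+x)\log(1+x)-x .
\]

For a Poisson variable $X$ of mean $x$, let $\theta(x)=\Exp[X\log(X/x)]$. This function tends to $0$ at $0$ and to $\half$ at infinity, and $\theta(1)=e^{-1}\sum_{j\ge2}\log j/(j-1)!>0.57$. So it attains its maximum at some $x_*$, and $\gamma=\theta(x_*)-\half$ is positive. Numerically, $x_*\approx1.34$ and $\gamma\approx0.080$.

\begin{thm}\label{thm:one}
Assume (A) and (A1), and set
\[
\Gamma=\frac{2n}{k}\left(p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\right).
\]
\begin{itemize}
\item[(a)] If $\Gamma\ge\gamma+\delta$, then $\acc(\cS)=1-o(1)$.
\item[(b)] At most one cluster of $\cS$ has size in the interval
\[
\left[\,n/\log N,\ \min\{(\gamma-\delta)n/\Gamma,\ N/\log^4N\}\,\right].
\]
Consequently $\acc(\cS)\le\Gamma/\gamma+o(1)$.
\item[(c)] If $s\le2\gamma-\delta$, then $\cS$ is uninformative.
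\end{itemize}
\end{thm}

When $p\gg q$, the threshold $\Gamma=\gamma$ corresponds to $\gamma N/(4\log2)\approx0.029N$ edges in each community.

\begin{thm}\label{thm:two}
Assume (A) and (A2), and set $\Lambda_L=\lambda L^2\phi(u/L)/\sqrt{k\log k}$.
\begin{itemize}
\item[(a)] If $\Lambda_L\le\half$, then $\cS$ is uninformative.
\item[(b)] $H(P|\cS)\le(\Lambda_L^{-2}+o(1))\log k$. If $\Lambda_L\ge\log^2N$, then $\acc(\cS)=1-o(1)$.
\end{itemize}
\end{thm}

The quantity $\Lambda_L$ increases with $L$. Its limit gives the exact threshold for the best walk length.

\begin{thm}\label{thm:best}
Assume (A), and set $\Lambda_\infty=n(p-q)^2/(2q\sqrt{k\log k})$.
\begin{itemize}
\item[(a)] If $\Lambda_\infty\le1-\delta$, then $\cS$ is uninformative, for any $L$ satisfying (A1) or (A2).
\item[(b)] If $\Lambda_\infty\ge1+\delta$, (A2) holds and $u=o(L)$, then $\acc(\cS)=1-o(1)$.
\end{itemize}
\end{thm}

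A walk length as in (b) exists whenever $p/q\le k^{1/2-\eps}$, after halving $\eps$. The theorems do not cover the case in which both $L$ and $1/q$ are of order $\sqrt k$ or more.

The proofs split $K(S)$, uniformly over all sets, into a signal, a noise reward that depends only on $|S|$, and a fluctuation. For $L=1$ the reward is about $N\theta(q|S|)$. Merging two communities and creating a cluster of size $x_*/q$ then gains $\gamma N$ and loses $\Gamma N$. For $L\ge2$ we show that the reward is concave in $|S|$, so unequal sizes gain nothing. The competitor of the true partition is now a balanced partition fitted to the noise, and we show that the best one gains $(1+o(1))N\sqrt{k\log k}$.

\appendix

\section{Proofs}

\subsection{Preliminaries}

Positive constants $c,C$ depend only on $\eps$ and may change between lines. All $o(\cdot)$ terms are uniform over sets and partitions, and ``w.h.p.'' means with probability $1-o(1)$. Put
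\[
d=Nq,\quad M=\min(L,1/q),\quad G=\lambda L^2\phi(u/L),\quad J(x)=\phi(x)-2\phi(x/2).
\]
Then $\Gamma=2\lambda J(u)/k$. We use that $0\le\phi(x)\le x^2$ for $x\ge-1$, and that for $x\ge0$
\[
\phi(x)\le\frac{x^2}2,\quad x\phi'(x)\le2\phi(x),\quad J(x)\asymp\min(x,x^2),\quad \phi(x)\le CJ(x)\log(2+x).
\]

Let $\Delta(x,v)=x\log(x/v)-x+v$. This function is jointly convex and homogeneous, hence subadditive. For a sum $X$ of independent Bernoulli variables, Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
\Prob{\Delta(X,\Exp X)\ge t}\le2e^{-t}.
\end{equation}
Bernstein's inequality says that a sum of independent centred variables, bounded by $b$ and of total variance $\Sigma$, exceeds $\sqrt{2\Sigma t}+bt$ in absolute value with probability at most $2e^{-t}$. For these and the other scalar inequalities below, see \cite{BLM}.

\begin{lem}\label{lem:bern}
Let $\xi_j$ be at most $N$ independent variables of total variance $\Sigma$, with $\Prob{|\xi_j|>Mt}\le4e^{-t}$ for all $t\ge0$. For $t\ge1$, with probability at least $1-3e^{-t}$,
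\[
\Big|\sum_j(\xi_j-\Exp\xi_j)\Big|\le\sqrt{2\Sigma t}+CMt\log^2N .
\]
\end{lem}
\begin{proof}
Clip $\xi_j$ at $\pm M\log^2N$, which does not increase its variance, and apply Bernstein's inequality. The excesses $\xi_j'=(|\xi_j|-M\log^2N)_+$ satisfy $\Exp e^{\xi_j'/2M}\le1+1/N$. So their sum has mean at most $2M$, and exceeds $2M(t+1)$ with probability at most $e^{-t}$.
\end{proof}

We have $\Exp d_i=d+\lambda u-p$ and $(\lambda u)^2=ds$. Put $\zeta=\sqrt{(s+\log N)/d}=o(1)$ and $\rho_i=d_i/d-1$. The matrix Bernstein inequality \cite{Tropp} gives $\|A-\Exp A\|\le C\sqrt{d\log N}$ w.h.p. Together with Chernoff's and Markov's inequalities, this shows that w.h.p.
\begin{equation}\label{eq:graph}
\begin{gathered}
\|A-q\one\one^T\|\le Cd\zeta,\qquad |\rho_i|\le C\zeta,\qquad |N\pi_i-1|\le C\sqrt{(\log N)/d},\\
d\sum_i\rho_i^2\le CN(s+\sqrt{\log N}).
\end{gathered}
\end{equation}

For a nonempty set $S$ write
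\[
m=|S|,\quad \ell=mq,\quad y_a=|S\cap P_a|/m,\quad y^*=\max_ay_a,\quad \Psi(x)=L^2\ell\,\phi\Big(\frac{x}{L\ell}\Big).
\]
For $j\in P_a$, let $X_j$ be the number of neighbours of $j$ in $S$, and put $b_j=\ell uy_a$ and $Z_j=X_j-\ell-b_j$. Then $\Exp Z_j=0$ for $j\notin S$, and $\Exp Z_j=-p$ for $j\in S$. We will approximate $K(S)$ by $F(S)$, whose signal part is $B(S)$:
\[
F(S)=\sum_j\Psi(X_j-\ell),\qquad B(S)=\sum_j\Psi(b_j)=m\lambda L^2\sum_a\phi(uy_a/L).
\]
By convexity $B(S)\le mG$, with equality for a community. The noise part is
\[
Q(S)=\sum_{j\notin S}Q_j,\qquad Q_j=\Psi(X_j-\ell)-\Psi(b_j)-\Psi'(b_j)Z_j .
\]
Since $\Psi''(x)=1/(\ell+x/L)$, we have $Q_j=L^2\ell'\phi(Z_j/(L\ell'))$ with $\ell'=\ell+b_j/L$. Also $\Psi''(x-\ell)\le M/x$ for $0<x\le m$. Hence
\begin{equation}\label{eq:Q}
0\le Q_j\le\min\{Z_j^2/\ell,\ M\Delta(X_j,\ell+b_j)\}.
\end{equation}
For $j\notin S$ the $Q_j$ are independent, and by \eqref{eq:chernoff} Lemma \ref{lem:bern} applies to them.

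\begin{lem}\label{lem:B}
(i) $mG-B(S)\ge2\lambda L^2J(u/L)\,m(1-y^*)$.

(ii) If $L=1$ and $S,S'$ are disjoint, then
\[
0\le B(S)+B(S')-B(S\cup S')\le\lambda J(u)(|S|+|S'|).
\]
\end{lem}
\begin{proof}
(i) Put $v=u/L$ and $f(y)=y\phi(v)-\phi(vy)$. We need $\sum_af(y_a)\ge2J(v)(1-y^*)$. The function $f$ is concave, vanishes at $0$ and $1$, and equals $J(v)/2$ at $\half$. So $f(y)\ge J(v)\min(y,1-y)$, which suffices if $y^*\ge\half$.

The function $\chi(x)=\phi(x)/x=\int_0^1\log(1+xt)\,dt$ is concave, so $f(y)/y$ is convex. It equals $J(v)$ at $\half$ and $0$ at $1$. Thus $f(y)\ge2J(v)y(1-y)$ for $y\le\half$, which suffices if $y^*<\half$.

(ii) Let $z=|S|/(|S|+|S'|)$ and $\bar y=zy+(1-z)y'$. The middle expression equals $\lambda(|S|+|S'|)$ times
\[
\sum_a z\Delta(1+uy_a,1+u\bar y_a)+(1-z)\Delta(1+uy_a',1+u\bar y_a).
\]
This is nonnegative and convex in $(y,y')$, so it is largest when $y$ and $y'$ are point masses. It then equals either $0$ or $\phi(u)-\phi(zu)-\phi((1-z)u)\le J(u)$.
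\end{proof}

\begin{lem}\label{lem:split}
W.h.p., for all nonempty $S$,
\[
|F(S)-B(S)-Q(S)|\le C\sqrt{mMB(S)}\,\log N+CmM\log^2N .
\]
\end{lem}
\begin{proof}
The difference is $\sum_jv_jZ_j+\sum_{j\in S}Q_j$, where $v_j=\Psi'(b_j)$. We bound both sums with failure probability $O(e^{-t})$ for $t=3m\log N$, which allows a union bound over $S$.

We have $0\le v_j\le\min(b_j/\ell,M\log N)$ and $v_jb_j\le2\Psi(b_j)$. Hence
\[
v_j^2(\ell+b_j)\le(1+v_j)v_jb_j\le CM\Psi(b_j)\log N .
\]
So the first sum is an affine function of the independent edges, with coefficients at most $2M\log N$, variance at most $CMB(S)\log N$, and mean $O(mM\log N)$. Bernstein's inequality bounds it as required.

For $j\in S$, write $X_j=X_j^<+X_j^>$ according to whether the neighbour has a smaller or a larger index. By subadditivity,
\[
Q_j/M\le\Delta(X_j^<,\Exp X_j^<)+\Delta(X_j^>,\Exp X_j^>)+p .
\]
Each of the two families is independent over $j$ and has $\Exp e^{\Delta/2}\le3$ by \eqref{eq:chernoff}. So the second sum is at most $CM(m+t)$.
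\end{proof}

\subsection{Walks of length one}

In this subsection (A1) holds, so $M=1$. Note that
\begin{equation}\label{eq:sG}
G\le Ck\Gamma\log N,\qquad s\le C\Gamma k^{1-\eps}.
\end{equation}

\begin{lem}\label{lem:one}
W.h.p., for all nonempty $S$,
\[
K(S)=N\theta(mq)+B(S)+o(N)+O\Big(\sqrt{mB(S)}\log N+m(1+s)\log^3N\Big).
\]
\end{lem}
\begin{proof}
Since $\mu_S(j)=X_j/d_S$, direct computation gives
\[
F(S)-K(S)=\one_S^TAv+md\,\phi\Big(\frac{d_S}{md}-1\Big),\qquad v_j=\log(N\pi_j).
\]
We use \eqref{eq:graph}. The last term is $O(md\zeta^2)$. Also $\|v\|^2\le CN(\log N)/d$, and $|\sum_jv_j|\le C\|v\|^2$ because $\sum_j(N\pi_j-1)=0$. Hence
\[
|\one_S^TAv|\le\sqrt m\,\|A-q\one\one^T\|\,\|v\|+mq\Big|\sum_jv_j\Big|
\le C\sqrt{Nm(s+\log N)\log N}+Cm\log N .
\]
This is $O(N/\log N+m(1+s)\log^3N)$. By Lemma \ref{lem:split}, it remains to estimate $Q(S)$.

Here $Q_j=\Delta(X_j,\Exp X_j)$ for $j\notin S$, so these variables have bounded moments. Lemma \ref{lem:bern} with $\Sigma\le CN$ and $t=3m\log N$ shows that w.h.p., for all $S$,
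\[
|Q(S)-\Exp Q(S)|\le N/\log N+Cm\log^3N .
\]
All but $nu\log N=o(N)$ vertices have $b_j\le\ell/\log N$. For such $j\notin S$, the Bernoulli parameters of $X_j$ have sum $(1+o(1))\ell$ and sum of squares $o(\ell)$. Along a subsequence on which $\ell$ converges in $[0,\infty]$, the variable $X_j$ is therefore asymptotically zero, Poisson or normal. By uniform integrability, $\Exp Q_j=\theta(\ell)+o(1)$ in each case. Thus $\Exp Q(S)=N\theta(\ell)+o(N)+O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Call a cluster \emph{small} if its size is below $n/\log N$. Other clusters have $\theta(mq)=\half+o(1)$. Call a set \emph{tiny} if its size is $\lceil x_*/q\rceil$, which is $o(n/\log N)$. Tiny sets have $\theta(mq)=\half+\gamma-o(1)$.

(a) By \eqref{eq:sG}, the errors in Lemma \ref{lem:one} sum to $o(Nk(1+\Gamma))$ over any partition. If $k_0$ clusters are small, counting empty ones, then $k_0/k\le1-\acc(\cS)+o(1)$. With Lemma \ref{lem:B}(i) this gives
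\[
\sum_{S}K(S)\le\frac{Nk}2+NG-Nk(\Gamma-\gamma)(1-\acc(\cS))+o(Nk(1+\Gamma)).
\]
The true partition has value $Nk/2+NG+o(Nk(1+\Gamma))$. So $\acc(\cS)=1-o(1)$.

(b) Suppose that two clusters $S,S'$ have sizes in the interval. Choose a tiny $S_0\subset S$, and replace $S,S'$ by $S_0$ and $S_1=(S\cup S')\setminus S_0$. All four sets have $m\Gamma\le2\gamma n$ and $m\le2N/\log^4N$, so by \eqref{eq:sG} their errors in Lemma \ref{lem:one} are $o(N)$. By Lemma \ref{lem:B}(ii),
\[
B(S_0)+B(S_1)\ge B(S\cup S')\ge B(S)+B(S')-(\gamma-\delta)N .
\]
The $\theta$ terms increase by $(\gamma-o(1))N$. So the cost increases, contradicting optimality.

For $\delta<\gamma$, it follows that at most $1+k\Gamma/(\gamma-\delta)+\log^4N$ clusters are not small. Each contributes at most $1/k$ to the accuracy, and the small ones contribute at most $1/\log N$ in total. Now let $\delta\to0$ slowly.

(c) Since $my^*\le n$, every set has $B(S)\le\half m\lambda u^2y^*\le Ns/2$. So the error in Lemma \ref{lem:one} is $o(N)$ whenever $m\le N/\log^4N$. Suppose that $k'\ge1$ clusters have size between $n/\log N$ and $N/\log^4N$. Replace them by $k'-1$ tiny sets and one set holding their remaining vertices. As $K\ge0$, optimality gives
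\[
(k'-1)(\half+\gamma-o(1))\le k'(\half+\gamma-\delta/2+o(1)),
\]
so $k'=O(1/\delta)$. Hence all but $N/\log N$ vertices lie in $O(\log^4N)$ clusters. This gives $\acc(\cS)=o(1)$ and $H(P|\cS)\ge\log k-O(\log\log N)$.
\end{proof}

\subsection{Longer walks: upper bounds}

From now on (A2) holds. We write $\err$ for any quantity that is $o(1)+O(N^{-c}\Lambda_L)$. Since $G\ge c\lambda\min(u,u^2)$, we have $u\sqrt\lambda\le C(\sqrt G+G/\sqrt\lambda)$ and $s\le CG/\sqrt k$. Hence, for any fixed power of the logarithm,
\begin{equation}\label{eq:negl}
\big(u\sqrt\lambda+s+M+\sqrt{GM}\big)\log^{O(1)}N\le\err\cdot\sqrt{k\log k}.
\end{equation}
Let $g(m)=\Exp\Psi(X-\ell)$ for $X\sim Bin(m,q)$, and $g(0)=0$. Then $0\le g\le1$. The next lemma is the exact form of \eqref{eq:bias} that we need.

\begin{lem}\label{lem:concave}
For $L\ge2$ and all sufficiently small $q$, the function $g$ is concave.
\end{lem}
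\begin{proof}
For $Y\ge0$ with mean $1$, we have $\Exp\phi(Y-1)=\int_0^\infty(\Exp e^{-\tau Y}-e^{-\tau})\tau^{-2}d\tau$. Apply this to $Y=1+(X-\ell)/(L\ell)$, and substitute $\tau=L\ell t$. Put
\[
\kappa(t)=t+q^{-1}\log(1-q+qe^{-t}),\qquad h(t)=Lt-\kappa(t).
\]
Since $0\le\kappa'\le1$, the function $h$ is an increasing bijection of $(0,\infty)$. We obtain
\[
g(m)=L\int_0^\infty\frac{e^{-\ell h(t)}-e^{-\ell Lt}}{t^2}\,dt=\int_0^\infty\ell e^{-\ell x}R(x)\,dx,
\]
where $R(x)=L\int_{x/L}^{h^{-1}(x)}t^{-2}dt$. Evaluating this integral gives
\[
\frac1{R(h(t))}=\frac{t^2}{\kappa(t)}-\frac tL .
\]
We show that $(t^2/\kappa)'\ge\frac23-O(q)$, which exceeds $1/L$. Then $R$ decreases to $0$, so $g(m)=\int_0^\infty(1-e^{-mqx})|R'(x)|\,dx$. This is concave in $m$ and vanishes at $0$.

We have $\kappa''(x)=(1-q)e^{-x}/(1-q+qe^{-x})^2$. Both $\kappa''(x)$ and $-\kappa'''(x)$ equal $(1+O(q))e^{-x}$, uniformly in $x\ge0$. Moreover $\kappa(t)=\int_0^t(t-x)\kappa''(x)\,dx$ and $2\kappa(t)-t\kappa'(t)=-\int_0^tx(t-x)\kappa'''(x)\,dx$. Therefore
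\[
\Big(\frac{t^2}{\kappa}\Big)'=\frac{t(2\kappa-t\kappa')}{\kappa^2}=(1+O(q))\,\frac{t\,(t-2+(t+2)e^{-t})}{(t-1+e^{-t})^2}.
\]
The last fraction is at least $\frac23$ if and only if
\[
e^{2t}(t^2-2t-2)+e^t(3t^2+2t+4)-2\ge0 .
\]
The left side vanishes at $0$. For $j\ge1$, its coefficient of $t^j/j!$ is $2^{j-2}(j^2-5j-8)+3j^2-j+4$. This equals $0,0,0,0,10,74$ for $j=1,\dots,6$, and is positive for $j\ge7$.
\end{proof}

We now measure how scattered a set is. Let $W=\min(n,k)/\log^2N$, and call a community \emph{heavy} in $S$ if $y_a\ge1/W$. Let $y_0$ be the total share of the other communities, and set
\[
\alpha(S)=y_0+\sum_{a\text{ heavy}}y_a\frac{\log(1/y_a)}{\log k}\in[0,1].
\]
Directly from the definition,
\begin{equation}\label{eq:alpha}
\alpha(S)\log W\le\sum_ay_a\log\frac1{y_a}\le\alpha(S)\log k+1,\qquad y^*\le1-\alpha(S)+o(1).
\end{equation}
We also have
\begin{equation}\label{eq:Balpha}
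B(S)\le mG\,(1-\alpha(S)+o(1)).
\end{equation}
Indeed, $B(S)=mG\sum_ay_a\chi(vy_a)/\chi(v)$, with $v$ and $\chi$ as in Lemma \ref{lem:B}. The ratio $\chi(vy)/\chi(v)$ is at most $Cyp/q$, which is $o(1)$ for $y\le1/W$. It is convex in $\log y$ and equals $1$ at $y=1$. So on $[1/k,1]$ it is at most $1-\log(1/y)/\log k+o(1)$.

Define the \emph{core} $S^\circ$ as the union of those sets $S\cap P_a$ that have size at least $\max(m,n)/\log k$. Put $x=m/n$ and $z=|S^\circ|/m$.

\begin{lem}\label{lem:fluct}
We have $\Exp Q(S)\le Ng(m)+nu/2$. W.h.p., for all nonempty $S$,
\begin{align}
|Q(S)-\Exp Q(S)|&\le n\sqrt{k\log k}\,\Big(\sqrt{x\alpha(S)}+o(1+x)\Big),\label{eq:f1}\\
Q(S)-\Exp Q(S)&\le n\sqrt{k\log k}\,\Big(\sqrt{x(1-z)(1-z^2)}+o(1+x)\Big).\label{eq:f2}
\end{align}
\end{lem}
\begin{proof}
\emph{The mean.} Fix $j\in P_a\setminus S$. Raise the probabilities of the edges from $j$ to $S\cap P_a$ from $q$ to $p$, continuously and one at a time. When the total increase is $b$, the derivative of $\Exp\Psi(X_j-\ell)$ in $b$ is $\Exp\Psi'(X'+U-\ell)$. Here $X'$ omits the edge being changed and $U$ is uniform on $[0,1]$. As $\Psi'$ is increasing and concave, this is at most $\Psi'(b+\half)\le\Psi'(b)+1/(2\ell)$. Integrating gives $\Exp Q_j\le g(m)+b_j/(2\ell)$. Finally, $\sum_jb_j=nu\ell$.

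\emph{Counting sets.} Let $t(S)=\min\{m\alpha(S)\log k+m+2n,\ 3m\log N\}$. We claim that $\sum_Se^{-t(S)}=o(1)$. There are at most $N^{2W+2}=e^{o(n)}$ choices of $m$, the heavy communities and their counts $my_a$. For each choice, the number of sets is at most
\[
\binom N{my_0}\prod_{a\text{ heavy}}\binom n{my_a}
\le\exp\Big(m\alpha(S)\log k+m\log\frac{en}m+my_0\log\frac1{y_0}\Big).
\]
The last two terms are at most $n$ and $m$. Since also $\sum_SN^{-3|S|}=o(1)$, the claim follows. So we may apply Lemma \ref{lem:bern} to every $S$ with $t=t(S)$. Its term $CMt\log^2N$ is $o(m\sqrt k)$.

\emph{Proof of \eqref{eq:f1}.} By \eqref{eq:Q}, $\Exp Q_j^2\le C(1+uy_a)^2(1+1/\ell)$ for $j\in P_a\setminus S$. If $\ell<\sqrt\lambda$, then $\Sigma\le CN(1+1/\ell)$. So $\Sigma t\le CN(m+1/q)\log N=o(Nn)$, which suffices.

Let $\ell\ge\sqrt\lambda$, and call $j\in P_a$ \emph{ordinary} if $(1+u)y_a\le1/\log^2N$. The other vertices contribute at most $Cn((1+u)\log^2N+u^2)=o(N)$ to $\Sigma$. For ordinary $j\notin S$, the variable $Z_j/\sqrt\ell$ is asymptotically standard normal with bounded moments. Also $Q_j-Z_j^2/(2\ell)\to0$ in probability, and hence in $L^2$ by \eqref{eq:Q}. So $\Sigma\le(\half+o(1))N$, and $\sqrt{2\Sigma t}$ is bounded by the right side of \eqref{eq:f1}.

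\emph{Proof of \eqref{eq:f2}.} If $z=0$ this follows from \eqref{eq:f1}. Otherwise $|S^\circ|\ge n/\log k$, and each core community has share at least $1/\log k$ in both $S$ and $S^\circ$. So $\alpha(S)\le1-z+o(1)$ and $\alpha(S^\circ)=o(1)$.

Apply Lemma \ref{lem:bern} to $\xi_j=Q_j(S)-zQ_j(S^\circ)$, for $j\notin S$. For ordinary $j$, the normalized variables $Z_j(S)$ and $Z_j(S^\circ)$ are asymptotically jointly normal with correlation $\sqrt z$. So $\xi_j$ has variance $\half(1-z^2)+o(1)$. The other vertices contribute $o(N)$, as before. Finally, $Q_j(S^\circ)\ge0$, and $\Exp Q_j(S^\circ)\le1$ for $j\in S\setminus S^\circ$. Therefore
\[
Q(S)-\Exp Q(S)\le\sum_{j\notin S}(\xi_j-\Exp\xi_j)+z\big(Q(S^\circ)-\Exp Q(S^\circ)\big)+m .
\]
The first term gives the main term of \eqref{eq:f2}. The second is negligible by \eqref{eq:f1}.
\end{proof}

For a partition, define
\[
\val(\cS)=\frac{\sum_SF(S)-Nk\,g(n)}{N\sqrt{k\log k}},\quad
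\bar B=\frac{\sum_SB(S)}{N\sqrt{k\log k}},\quad
\alpha=\frac1N\sum_S|S|\,\alpha(S).
\]
Lemma \ref{lem:concave} gives $\sum_Sg(|S|)\le kg(n)$. Combine this with Lemmas \ref{lem:split} and \ref{lem:fluct}, with \eqref{eq:negl}, and with the Cauchy--Schwarz inequality. We find that w.h.p., for all partitions,
\begin{align}
\val(\cS)&\le\bar B+\sqrt\alpha+\err,\label{eq:up1}\\
\val(\cS)&\le\bar B+\frac1k\sum_S\sqrt{x(1-z)(1-z^2)}+\err.\label{eq:up2}
\end{align}
A community has $\Exp Q(P_a)=(N-n)g(n)$ and $\alpha(P_a)=0$. So the true partition has
\begin{equation}\label{eq:true}
\val(P)\ge\Lambda_L-\err .
\end{equation}

\begin{lem}\label{lem:KF}
W.h.p., every partition satisfies
\[
\sum_S|K(S)-F(S)|\le\err\cdot N\sqrt{k\log k}.
\]
\end{lem}
\begin{proof}
Let $f_t$ be the density, with respect to $\pi$, of the walk at time $t$ when started from $\pi$ conditioned on $S$. By \eqref{eq:graph}, $T$ has norm at most $\|A-q\one\one^T\|/\min_id_i\le C\zeta$ on mean zero functions in $L^2(\pi)$. Hence
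\begin{equation}\label{eq:ft}
d_S\|f_t-1\|_\pi^2\le(C\zeta)^{2t}d_V .
\end{equation}
Write $d_S\pi_j=\ell(1+\eta_j)$, so that $|\eta_j|\le C\zeta$, and put $\tau=\frac1L\sum_{t=1}^L(f_t-1)$. Then
\[
K(S)=(1+O(\zeta))\tilde K(S),\qquad \tilde K(S)=L^2\ell\sum_j\phi(\tau_j).
\]
Since $f_1(j)=X_j/(d_S\pi_j)$,
\[
L\tau_j-\frac{X_j-\ell}\ell=\sum_{t=2}^L(f_t(j)-1)-\eta_j(f_1(j)-1)-\eta_j .
\]
Let $E(S)$ be $\ell$ times the sum over $j$ of the square of this difference. By \eqref{eq:ft}, the first two terms contribute at most
\[
C\zeta^4Nd=Cn(s+\log N)^2/\lambda\le Cn(1+s),
\]
where we used $s\le\lambda$. For the third term,
\[
\eta_j^2\le C\Big(\rho_j^2+\frac1m\sum_{i\in S}\rho_i^2+\frac1N\sum_{i\in V}\rho_i^2\Big).
\]
Summing over the partition and using \eqref{eq:graph}, we get $\sum_SE(S)\le CN(s+\sqrt{\log N})$.

The function $\sqrt\phi$ is Lipschitz on $[-\frac34,\infty)$ and bounded on $[-1,0]$. So $|\sqrt{\phi(a)}-\sqrt{\phi(b)}|\le C|a-b|$ for $a\ge-\half$ and $b\ge-1$. As $L\ge2$, this applies with $a=(X_j-\ell)/(L\ell)$ and $b=\tau_j$. It gives $|\tilde K(S)^{1/2}-F(S)^{1/2}|\le CE(S)^{1/2}$. By \eqref{eq:up1}, $\sum_SF(S)\le CN(k+G)$. Therefore
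\[
\frac1N\sum_S|K(S)-F(S)|\le C\zeta(k+G)+C\sqrt{(k+G)(s+\sqrt{\log N})}+C(s+\sqrt{\log N}).
\]
We have $\zeta\le N^{-c}k^{-1/2}$, $\sqrt{ks}=u\sqrt\lambda$ and $\sqrt{Gs}\le CGk^{-1/4}$. Also $\log^{1/4}N=o(\sqrt{\log k})$. The claim now follows from \eqref{eq:negl}.
\end{proof}

\subsection{Longer walks: a partition fitted to the noise}

We first solve a Gaussian version of the problem. Let $U$ be a set of size $rn$, where $N^c\le r\le N$. Attach independent standard normal variables to its pairs. For an $n$-subset $S$, let $\eta_S$ be the sum of the variables inside $S$, divided by $\binom n2^{1/2}$. Let $\cR$ range over the ordered partitions of $U$ into $r$ sets of size $n$. Their number lies between $(r/e)^{rn}$ and $r^{rn}$.

\begin{lem}\label{lem:gauss}
$\Exp\max_{\cR}\sum_{S\in\cR}\eta_S\ge(1-o(1))\,r\tau$, where $\tau=\sqrt{2n\log r}$.
\end{lem}
\begin{proof}
Call $\cR$ \emph{good} if $\eta_S\ge\tau$ for every $S\in\cR$, and let $Y$ count the good partitions. The variables within one partition are independent, and $\Prob{\eta_S\ge\tau}\ge(er)^{-n}$. So $\Exp Y\ge e^{-2rn}$.

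Fix $\cR$ and $\cR'$, and put $y_{SS'}=|S\cap S'|/n$, $\rho_S=\sum_{S'}y_{SS'}^2$ and $\rho_{S'}=\sum_Sy_{SS'}^2$. The covariance of $\eta_S$ and $\eta_{S'}$ is at most $y_{SS'}^2$. Consider $\sum\eta_S/(1+\rho_S)$, where the sum runs over the $2r$ sets of both partitions. By $2ab\le a^2+b^2$, its variance is at most $\sum1/(1+\rho_S)$. Hence
\[
\Prob{\cR,\cR'\text{ good}}\le\exp\Big(-\frac{\tau^2}2\sum\frac1{1+\rho_S}\Big)\le\exp\Big(-r\tau^2+\frac{\tau^2}4\sum\sqrt{\rho_S}\Big).
\]
Let $\nu=1/\log r$, and let $b$ be the number of points in cells $S\cap S'$ with $y_{SS'}\ge\nu$. Then $\sum\sqrt{\rho_S}\le2b/n+2r\sqrt\nu$. So the probability is at most $r^{-2rn+b+rn\sqrt\nu}$.

Given $\cR$ and $b$, we can describe $\cR'$ by the at most $1/\nu$ large cells of each $S$, the set of $b$ points, their cells, and the labels of all other points. This leaves at most $(r+1)^{r/\nu}(2/\nu)^{rn}r^{rn-b}$ choices. Summing over $\cR$, $b$ and $\cR'$ gives $\Exp Y^2\le e^{o(rn\log r)}$. Hence
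\[
\Prob{Y>0}\ge(\Exp Y)^2/\Exp Y^2\ge e^{-o(r\tau^2)}.
\]
Each sum $\sum_{S\in\cR}\eta_S$ has variance $r$. By Gaussian concentration, the maximum exceeds its mean by $t$ with probability at most $e^{-t^2/2r}$. So its mean is at least $r\tau-o(r\tau)$.
\end{proof}

\begin{lem}\label{lem:noise}
W.h.p.\ some partition into $k$ sets of size $n$ has $\val\ge1-\err$.
\end{lem}
\begin{proof}
Generate the graph in two stages. First draw an Erd\H{o}s--R\'enyi graph $A^0$ of density $q$. Then draw the communities uniformly at random, and add each missing internal edge with probability $(p-q)/(1-q)$. A superscript $0$ refers to $A^0$. Our partition will depend only on $A^0$. All sets $S$ below have size $n$, so $\ell=\lambda$.

\emph{Step 1: pools.} Divide $V$ into fixed pools, each of size $rn$ for an integer $r\asymp k/\log^{20}N$. Fix a pool $U$. For $j\notin S$ put $\psi_j(S)=\min\{\Psi(X_j^0-\lambda),\log^2N\}$. By Chernoff's bound its mean is $g(n)-o(1)$. For $j\notin U$ and a partition $\cR$ of $U$ as above, let
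\[
\xi_j(\cR)=\sum_{S\in\cR}\big(\psi_j(S)-\Exp\psi_j(S)\big),\qquad \Xi=\max_{\cR}\sum_{j\notin U}\xi_j(\cR).
\]
The processes $\xi_j$ are independent. By Hoeffding's lemma, each $\xi_j(\cR)$ is subgaussian with parameter $\sigma=\sqrt r\log^2N$.

\emph{Step 2: comparison with a Gaussian process.} Let $\beta=\log k/\sqrt k$, so that $\beta\sigma\le1$. Replacing the maximum by $\beta^{-1}\log\sum_{\cR}e^{\beta(\cdot)}$ changes it by at most $rn\sqrt k$. Now replace the $\xi_j$, one at a time, by Gaussian processes with the same covariance.

In one such step, let $\langle\cdot\rangle$ be the Gibbs average over $\cR$ defined by the other processes, and let $f(t)=\log\langle e^{t\xi}\rangle$. We have $\Exp f'(0)=0$, and $\Exp f''(0)$ depends on $\xi$ only through its covariance. For $0\le t\le\beta$, Jensen's inequality gives $|f'''(t)|\le8\langle|\xi|^3e^{t\xi}\rangle\langle e^{-t\xi}\rangle$, and so
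\[
\Exp|f'''(t)|\le8\big(\Exp\langle\xi^6e^{2t\xi}\rangle\,\Exp\langle e^{-2t\xi}\rangle\big)^{1/2}\le C\sigma^3 .
\]
This holds both for $\xi_j$ and for its replacement. All the steps together therefore change the expectation by at most $CN\beta^2\sigma^3=o(rn\sqrt k)$.

\emph{Step 3: the covariance.} The variable $\psi_j(S)$ is a symmetric function of $n$ independent edges. Let $\sigma_\nu^2$ be the variance of the degree $\nu$ part of its Hoeffding decomposition. Then
\[
\mathrm{Cov}(\psi_j(S),\psi_j(S'))=\sum_{\nu\ge1}\sigma_\nu^2\binom{|S\cap S'|}\nu\Big/\binom n\nu .
\]
Each term is itself a covariance, and the term $\nu=2$ is that of $\sigma_2\eta_S$. Since $\psi_j(S)-(X_j^0-\lambda)^2/(2\lambda)\to0$ in $L^2$, we have
\[
\sigma_2^2=\binom n2\frac{q^2(1-q)^2}{\lambda^2}+o(1)\to\half .
\]
So the Gaussian process is $\sqrt{N-rn}\,\sigma_2\sum_{S\in\cR}\eta_S$ plus an independent centred process. Dropping the latter cannot increase the expected maximum. Lemma \ref{lem:gauss} now gives $\Exp\Xi\ge(1-o(1))rn\sqrt{k\log k}$.

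\emph{Step 4: concentration.} Changing one $\xi_j$ changes $\Xi$ by at most $r\log^2N$. By the bounded differences inequality, $\Xi\ge\Exp\Xi-r\sqrt N\log^3N$ with probability $1-e^{-c\log^2N}$. Fix a maximizer $\cR$, determined by the edges leaving $U$. It is independent of the edges inside $U$. So by Hoeffding's inequality, with probability $1-e^{-c\log^2N}$, each sum $\sum_{j\in U\setminus S}\psi_j(S)$ for $S\in\cR$ is within $\sqrt N\log^3N$ of its mean. Note that $\sqrt N\log^3N=o(n\sqrt k)$, and that $F^0(S)\ge\sum_{j\notin S}\psi_j(S)$. A union bound over the pools gives, w.h.p., a partition of $V$ with
\[
\sum_SF^0(S)\ge Nk\,g(n)+(1-o(1))N\sqrt{k\log k}.
\]

\emph{Step 5: adding the communities.} Since $L\ge2$, we have $\Psi''\le2/\lambda$ on $[-\lambda,\infty)$. By convexity,
\[
F(S)\ge F^0(S)-\frac2\lambda\sum_j|X_j^0-\lambda|\,(X_j-X_j^0).
\]
Given $A^0$, each pair is added with probability at most $2qu/k$, so $\Exp[X_j-X_j^0\mid A^0]\le2\lambda u/k$. W.h.p.\ we also have
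\[
\sum_j|X_j^0-\lambda|\le\sqrt{Nn}\,\|A^0-q\one\one^T\|\le CN\sqrt{\lambda\log N}.
\]
The conditional expectation of the total loss is then at most $CNu\sqrt{\lambda\log N}$. Markov's inequality and \eqref{eq:negl} complete the proof.
\end{proof}

\subsection{Main results for longer walks}

By \eqref{eq:true} and Lemmas \ref{lem:KF} and \ref{lem:noise}, w.h.p.\ every optimal partition satisfies
\begin{equation}\label{eq:low}
\val(\cS)\ge\max(1,\Lambda_L)-\err .
\end{equation}
By \eqref{eq:alpha}, a partition with $\alpha=1-o(1)$ is uninformative, and every partition has $H(P|\cS)\le\alpha\log k+1$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Combining \eqref{eq:Balpha}, \eqref{eq:up1} and \eqref{eq:low} gives
\[
\max(1,\Lambda_L)\le\Lambda_L(1-\alpha)+\sqrt\alpha+o(1+\Lambda_L).
\]
(a) If $\Lambda_L\le\half$, the right side is at most $1-\half(1-\sqrt\alpha)^2+o(1)$. So $\alpha=1-o(1)$.

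(b) The entropy bound is trivial for $\Lambda_L\le1$. Otherwise we get $\alpha\le\sqrt\alpha/\Lambda_L+o(1)$, and hence $\alpha\le\Lambda_L^{-2}+o(1)$.

Next, Lemma \ref{lem:B}(i) gives $\bar B\le\Lambda_L-c\Lambda_L(1-\acc(\cS))/\log N$. With \eqref{eq:up1} and \eqref{eq:low}, this yields
\[
1-\acc(\cS)\le C(\log N)(1+\err)/\Lambda_L .
\]
The right side is $o(1)$ when $\Lambda_L\ge\log^2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
For $L=1$, part (a) follows from Theorem \ref{thm:one}(c), because $s=2\Lambda_\infty\sqrt{(\log k)/k}=o(1)$.

Let $L\ge2$. For a cluster $S$, put $\omega(S)=x\sum y_a^2$, where the sum runs over its core communities. Put $\bar\omega=\frac1k\sum_S\omega(S)$. The other communities add at most $(1+x)/\log k$ to $x\sum_ay_a^2$. Since $\phi(v)\le v^2/2$ for $v\ge0$, it follows that
\begin{equation}\label{eq:Bomega}
\bar B\le\Lambda_\infty(\bar\omega+o(1)).
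\end{equation}
We have $\omega(S)\le xy^*$, so $\bar\omega\le\acc(\cS)$. Also $\omega(S)\le xz^2$, and $\omega(S)\le z$ because $xy_a\le1$. Hence
\[
\omega(S)+\sqrt{x(1-z)(1-z^2)}\le\frac{xz^2+z}2+\frac{x(1-z^2)+1-z}2=\frac{1+x}2 .
\]
Summing over the clusters and using \eqref{eq:up2}, we obtain
\[
\val(\cS)\le1+(\Lambda_\infty-1)\bar\omega+o(1+\Lambda_\infty).
\]

(a) If $\Lambda_\infty\le1-\delta$, then \eqref{eq:low} forces $\bar\omega=o(1)$. So $\bar B=o(1)$ by \eqref{eq:Bomega}. Now \eqref{eq:up1} and \eqref{eq:low} give $\alpha=1-o(1)$, and $\cS$ is uninformative.

(b) If $u=o(L)$, then $\Lambda_L=(1-o(1))\Lambda_\infty$. So \eqref{eq:low} gives $(\Lambda_\infty-1)(1-\bar\omega)\le o(1+\Lambda_\infty)$. Since $\Lambda_\infty\ge1+\delta$, we conclude that $\acc(\cS)\ge\bar\omega=1-o(1)$.
\end{proof}

\end{document}
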